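\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amsthm}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\Hc}{\mathcal{H}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\title{Convergence of Hamiltonian descent from one inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hamiltonian descent is an ordinary differential equation (ODE) that combines a
Hamiltonian flow with a pull towards a minimizer of the energy. O'Donoghue and
Maddison proved that if the energy is convex, continuously differentiable, and
has a unique minimizer, then it decays geometrically, the trajectory converges,
and the velocity tends to zero. Their proof relies on the compactness of the
sublevel sets and on the invariant set theorem. In this paper we derive all
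three conclusions from a single use of the tangent inequality for convex
functions. The observation behind the proof is that the energy still satisfies
the same differential inequality after suitable affine functions are added to
it, and these affine functions control the coordinates of the trajectory. No
compactness argument and no stability theory is needed. Neither is the
uniqueness of the minimizer, so the proof also confirms the conjecture of
O'Donoghue and Maddison that their flow for composite objectives converges
without that hypothesis.
\end{abstract}

\section{Introduction and prior work}
A mechanical system with state $z = (x,p) \in \reals^{2n}$ and energy
$\Hc : \reals^{2n} \to \reals$ evolves according to
$\dot z_t = J \nabla \Hc(z_t)$, where
\begin{equation}
\label{e-J}
J = \begin{bmatrix} 0 & I \\ -I & 0 \end{bmatrix}
\quad \text{satisfies} \quad
J^T J = I \quad \text{and} \quad v^T J v = 0 \ \text{ for all } v.
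\end{equation}
The motion stays on a level set of $\Hc$, so some dissipation must be introduced
before it can be used to minimize anything. Maddison \textit{et al.}\
\cite{maddison} did this by applying friction to the momentum. O'Donoghue and
Maddison \cite{odonoghue} instead contracted the entire state towards a
minimizer, and showed that for composite objectives the resulting ODE can be
written without reference to that minimizer. Their main convergence result,
\cite[Theorem 1]{odonoghue}, is the subject of this paper. The only earlier proof
that we know of in this generality is the original one.

Our argument starts from their computation of the derivative of the energy, and
draws on two further ideas that are not new. The first is to perturb the energy
to obtain a more informative Lyapunov function; in \cite{maddison} the
perturbation is a multiple of $(x - x_\star)^T p$. The second is to compare the
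current point with an arbitrary point, and not just with the optimum, as one
does when forming a duality gap. Hofbauer and Sorin \cite{hofbauer} proved that
the duality gap decays exponentially under best response dynamics in
convex-concave games with compact strategy sets, and Diakonikolas and Orecchia
\cite{diakonikolas} used gaps of this kind to analyze a wide range of
first-order methods.

For composite objectives there are also related results in discrete time.
Pe\~na \cite{pena} bounded the duality gap of a primal-dual method that amounts
to an explicit discretization of the flow. When the relevant gradients are
Lipschitz, Zhao and Zhu \cite{zhao} proved that this gap converges linearly, and
\cite{heavyball} obtained geometric convergence of a splitting discretization
for small step sizes. We make no Lipschitz assumption in the main theorem, and
its proof uses none of the results above.

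\subsection{The tangent inequality}
The only consequence of convexity needed for the main theorem is that a
differentiable convex function lies above its tangent planes:
\begin{equation}
\label{e-tangent}
\nabla \Hc(z)^T (u - z) \leq \Hc(u) - \Hc(z) \quad \text{for all } u, z.
\end{equation}

\section{Hamiltonian descent}
Given a minimizer $z_\star$ of $\Hc$, the Hamiltonian descent ODE of
\cite{odonoghue} is
\begin{equation}
\label{e-hd}
\dot z_t = J \nabla \Hc(z_t) + z_\star - z_t.
\end{equation}
We work under the following hypothesis, which is
\cite[Assumption 1]{odonoghue} with the uniqueness of the minimizer removed.

\begin{assumption}
\label{a-ham}
The function $\Hc : \reals^{2n} \to \reals$ and the point $z_\star$ are such that
\begin{itemize}
\item $\Hc$ is convex and continuously differentiable,
\item $\Hc$ is nonnegative and $\Hc(z_\star) = 0$.
\end{itemize}
\end{assumption}

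\begin{theorem}
\label{t-main}
Under assumption \ref{a-ham}, every solution $(z_t)_{t \geq 0}$ of (\ref{e-hd})
satisfies $0 \leq \Hc(z_t) \leq e^{-t} \Hc(z_0)$. Moreover, $z_t \to z_\star$ and
$\dot z_t \to 0$ as $t \to \infty$.
\end{theorem}

\begin{proof}
Translate so that $z_\star = 0$. Fix $u \in \reals^{2n}$ and let
$V_u(z) = \Hc(z) - \Hc(u) + (Ju)^T z$. By (\ref{e-J}) and then
(\ref{e-tangent}),
\begin{equation}
\label{e-key}
\begin{split}
\frac{d}{dt} V_u(z_t)
&= (\nabla \Hc(z_t) + Ju)^T (J \nabla \Hc(z_t) - z_t) \\
&= \nabla \Hc(z_t)^T (u - z_t) - (Ju)^T z_t \ \leq \ -V_u(z_t).
\end{split}
\end{equation}
Hence $e^t V_u(z_t)$ is nonincreasing, and so $V_u(z_t) \leq e^{-t} V_u(z_0)$. For
$u = 0$ this is the first claim. For general $u$, since $\Hc(z_t) \geq 0$, it
gives
\[
\limsup_{t \to \infty} \, (Ju)^T z_t \leq \Hc(u).
\]
Replace $u$ by $su$, divide by $s > 0$, and let $s \to 0$. The left side is
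unchanged, while the right side $\Hc(su)/s$ tends to $\nabla \Hc(0)^T u$, which
is zero because $0$ is a minimizer. Taking $Ju$ to be plus or minus each
coordinate vector shows that $z_t \to 0$. Finally,
$\dot z_t = J \nabla \Hc(z_t) - z_t \to 0$ because $\nabla \Hc$ is continuous.
\end{proof}

For comparison, the proof in \cite{odonoghue} begins with the case $u = 0$ of
(\ref{e-key}), so we claim no novelty for the decay of the energy. To get
convergence of the trajectory it then needs a separate argument in three parts:
it identifies the set on which the energy has zero time derivative, it invokes
the fact that a convex function with a unique minimizer has bounded sublevel
sets, and it applies LaSalle's local invariant set theorem
\cite[Theorem 3.4]{slotine}. Carrying the vector $u$ through the first
computation makes all three unnecessary.

There is also a routine way to avoid the invariant set theorem, which is to show
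that every minimizing sequence of $\Hc$ converges to $z_\star$. That still takes
a second argument, which combines compactness with another use of convexity, and
it is valid only when the minimizer is unique. In effect both of these routes
bound $\Hc$ from below away from $z_\star$. Our proof only needs the upper bound
$\Hc(z_\star + su) = o(s)$, which is immediate from differentiability.

It may seem odd that the limit is $z_\star$ even when there are other
minimizers, but $z_\star$ is singled out by the ODE itself. In the extreme case
$\Hc \equiv 0$ every point is a minimizer, and
$z_t = z_\star + e^{-t}(z_0 - z_\star)$.

The proof of the theorem is now complete, and the rest of the paper records what
else follows from the same inequality.

\subsection{Rate of convergence}
The proof bounds the distance to $z_\star$ explicitly. With $z_\star = 0$, the
inequality $V_u(z_t) \leq e^{-t} V_u(z_0)$ and the nonnegativity of $\Hc$ give
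\[
(Ju)^T (z_t - e^{-t} z_0) \leq e^{-t} \Hc(z_0) + \Hc(u).
\]
Let $\omega(r) = \max_{\|u\|_2 = r} \Hc(z_\star + u)$. Maximizing over
$\|u\|_2 = r$ and undoing the translation, we find that for every $r > 0$
\begin{equation}
\label{e-rate}
\|z_t - z_\star\|_2 \leq e^{-t} \|z_0 - z_\star\|_2
+ \frac{e^{-t} \Hc(z_0) + \omega(r)}{r}.
\end{equation}
For instance, if $\nabla \Hc$ is $L$-Lipschitz then $\omega(r) \leq L r^2/2$, and
taking the infimum over $r$ yields
\[
\|z_t - z_\star\|_2 \leq e^{-t} \|z_0 - z_\star\|_2
+ e^{-t/2} \sqrt{2 L \Hc(z_0)}.
\]
In this case the trajectory itself converges linearly, with no strong convexity.

Like the original, theorem \ref{t-main} concerns a solution that is given for
all $t \geq 0$. This is no restriction. The vector field is continuous, so local
solutions exist by Peano's theorem. The bound (\ref{e-rate}) holds on any
interval $[0,T)$ on which a solution is defined, so solutions stay bounded and
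can be continued to $[0,\infty)$.

\subsection{Discretization}
The implicit scheme of \cite{odonoghue} with step size $\epsilon > 0$ is
\[
z^{k+1} = z^k + \epsilon (J \nabla \Hc(z^{k+1}) + z_\star - z^{k+1}).
\]
Again take $z_\star = 0$. The computation in (\ref{e-key}) shows that
$\nabla V_u(z)^T (J \nabla \Hc(z) - z) \leq -V_u(z)$ at every point $z$. Since
$V_u$ is convex, the argument given there for $\Hc$ applies to $V_u$:
\[
V_u(z^{k+1}) - V_u(z^k) \leq \nabla V_u(z^{k+1})^T (z^{k+1} - z^k)
\leq -\epsilon V_u(z^{k+1}).
\]
Therefore $V_u(z^k) \leq (1+\epsilon)^{-k} V_u(z^0)$, and the scaling step in the
proof of theorem \ref{t-main} gives $z^k \to z_\star$ for any such sequence
under assumption \ref{a-ham}.

\section{Composite optimization}
The application in \cite{odonoghue} is the problem of minimizing $h(Ay) + g(y)$
over $y \in \reals^m$. Here $A \in \reals^{n \times m}$, the functions $h$ and $g$
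are closed, proper, and convex, and both $h$ and the conjugate
$g^*(q) = \sup_y (y^T q - g(y))$ are finite and differentiable everywhere. A
primal-dual solution is a tuple $(x_\star, y_\star, p_\star, q_\star)$ with
\begin{equation}
\label{e-opt}
y_\star = \nabla g^*(q_\star), \quad x_\star = A y_\star, \quad
p_\star = -\nabla h(x_\star), \quad q_\star = A^T p_\star.
\end{equation}
The two flows proposed for finding one are
\begin{align}
\label{e-dyn1}
\dot x_t &= A \nabla g^*(A^T p_t) - x_t, & \dot p_t &= -\nabla h(x_t) - p_t, \\
\label{e-dyn2}
\dot y_t &= \nabla g^*(q_t) - y_t, & \dot q_t &= -A^T \nabla h(A y_t) - q_t.
\end{align}
In terms of the Bregman divergence
$D_f(a,b) = f(a) - f(b) - \nabla f(b)^T (a - b)$, their Hamiltonians are
\begin{align*}
\Hc_1(x,p) &= D_h(x, x_\star) + D_{g^*}(A^T p, q_\star), \\
\Hc_2(y,q) &= D_h(Ay, x_\star) + D_{g^*}(q, q_\star).
\end{align*}
Uniqueness of the minimizer is a real restriction here. It fails for $\Hc_1$
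whenever $A^T$ has a nontrivial nullspace, and for $\Hc_2$ whenever $A$ does. It
was conjectured in \cite[\S 3.1]{odonoghue}, in the discussion of
(\ref{e-dyn1}), that convergence holds regardless. This is true for both flows.

\begin{corollary}
Suppose that $(x_\star, y_\star, p_\star, q_\star)$ satisfies (\ref{e-opt}). Then
every solution of (\ref{e-dyn1}) converges to $(x_\star, p_\star)$, every
solution of (\ref{e-dyn2}) converges to $(y_\star, q_\star)$, and in both cases
the velocity converges to zero.
\end{corollary}

\begin{proof}
The functions $\Hc_1$ and $\Hc_2$ are convex and nonnegative, and they vanish at
$(x_\star, p_\star)$ and $(y_\star, q_\star)$ respectively. A convex function that
is finite and differentiable everywhere is continuously differentiable
\cite[Corollary 25.5.1]{rockafellar}, so assumption \ref{a-ham} holds for both.
By (\ref{e-opt}),
\begin{align*}
\nabla_x \Hc_1 &= \nabla h(x) + p_\star, &
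\nabla_p \Hc_1 &= A \nabla g^*(A^T p) - x_\star, \\
\nabla_y \Hc_2 &= A^T \nabla h(Ay) + q_\star, &
\nabla_q \Hc_2 &= \nabla g^*(q) - y_\star.
\end{align*}
Substituting these into (\ref{e-hd}) gives (\ref{e-dyn1}) and (\ref{e-dyn2}), and
theorem \ref{t-main} applies.
\end{proof}

\section{Connection to other methods}
The functions $V_u$ are the pieces of a duality gap. With $z_\star = 0$,
\[
\sup_u V_u(z) = \Hc(z) + \Hc^*(J^T z).
\]
Because $z^T J^T z = 0$, the right side is the slack in the Fenchel--Young
inequality for the pair $(z, J^T z)$. It vanishes exactly when
$\nabla \Hc(z) = J^T z$, that is, when $z$ is a rest point of (\ref{e-hd}).
Functionals of this form, built from a convex function and a skew-symmetric
operator, are familiar from self-dual variational principles \cite{ghoussoub}.
Taking the supremum over $u$ in $V_u(z_t) \leq e^{-t} V_u(z_0)$ gives
\[
\Hc(z_t) + \Hc^*(J^T z_t) \leq e^{-t} \left( \Hc(z_0) + \Hc^*(J^T z_0) \right),
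\]
which is the counterpart for (\ref{e-hd}) of the gap estimates in
\cite{hofbauer, pena, zhao}. This estimate alone would not prove the theorem,
since under assumption \ref{a-ham} the initial gap may be infinite. By keeping
$u$ fixed until after the limit in $t$ has been taken, we only ever handle finite
and differentiable functions, and the conjugate does not appear in the proof.

\section{Conclusion}
We proved the convergence theorem for Hamiltonian descent by applying the tangent
inequality at an arbitrary point in place of the minimizer. The resulting
differential inequality controls both the energy and the coordinates of the
trajectory, so the rest of the proof is elementary calculus. The same inequality
removes the assumption of a unique minimizer, gives an explicit bound on the
distance to the limit, and carries over to the implicit discretization.

\end{document}
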